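# Feedback Stability of Nonlinear Negative Imaginary Systems: Counterexamples and a Short Proof under Uniform Frequency Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Chen and Khong (arXiv:2109.15126, Theorem 1) assert that a feedback loop of a strictly negative imaginary system and a negative imaginary system is stable, given a condition on their instantaneous gains and a quadratic constraint on the time integrals of their signals. We show by explicit scalar examples that this statement is false, so it has no proof at full strength. We then give a short, elementary proof of a corrected theorem, which assumes bounds near zero and infinite frequency that are uniform over the inputs. Neither bound can be omitted. The original statement follows for systems with uniform linear limits at those two frequencies and a matching DC gain, including all stable rational systems.

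## 1 Introduction

Negative imaginary (NI) systems model flexible structures with colocated force actuators and position sensors. Lanzon and Petersen (2008) showed that, under conditions at infinite frequency, the DC loop gain decides the stability of a rational NI system in positive feedback with a strictly NI (SNI) one. Angeli (2006) studied a related nonlinear property, counterclockwise dynamics.

Khong, Petersen and Rantzer (2018) treated irrational transfer functions that are continuous on the imaginary axis and at infinity. They divided the frequency axis into three bands and applied the theory of integral quadratic constraints (IQCs). Zhao, Chen and Khong (2021), henceforth ZCK, carried this approach over to nonlinear operators. Their proof combines a piecewise multiplier, a general IQC theorem, two limit arguments and a well-posedness theorem of Willems (1971).

This study seeks a simpler proof of ZCK's main theorem. **That goal cannot be met at full strength, because the theorem is false as stated.** Both limit arguments treat one input at a time, whereas stability requires frequency thresholds common to all inputs. Theorem 1 gives a counterexample at each end of the frequency axis.

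Theorem 2 assumes the missing uniformity, in a weaker form than ZCK's proof asserts, and reaches their conclusion. Its proof needs only Plancherel's theorem, the Cauchy–Schwarz inequality and the contraction principle. The three bands come from Khong et al. (2018) and ZCK. The comparison of quadratic forms and the continuation in the loop gain are due to Megretski and Rantzer (1997); see also Chaffey et al. (2024). Solving the loop by contraction on short intervals follows Willems (1971). All these steps are proved below.

Section 2 fixes notation. Section 3 recalls ZCK's statement and refutes it. Section 4 proves the corrected theorem, Section 5 gives nonlinear examples, and Section 6 concludes. All references to ZCK concern the arXiv text.

## 2 Notation and Preliminaries

### 2.1 Basic Notation

Signals are $\mathbb R^n$-valued functions on $[0,\infty)$. We write $\|\cdot\|$ for the $\mathcal L_2$ norm, $\Gamma_T$ for truncation to $[0,T]$, and $\mathcal L_{2e}$ for the signals whose truncations all lie in $\mathcal L_2$. The largest singular value of a matrix is $\bar\sigma(\cdot)$. For $x\in\mathcal L_1$, put $\bar x=\int_0^\infty x\,dt$.

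Let $\hat x$ be the unitary Fourier transform. For a frequency band $I\subset[0,\infty)$, put
$$\|x\|_I^2=2\int_I|\hat x(j\omega)|^2d\omega ,$$
so that $\|x\|_{[0,\infty)}=\|x\|$. By Cauchy–Schwarz, the component of $x$ with frequencies in $[-b,b]$ is pointwise at most $\sqrt{b/\pi}\,\|x\|$. Hence, for a time interval $J$ of length at most $\Delta$,
$$\|\mathbf 1_Jx\|\le\|x\|_{[b,\infty)}+\sqrt{b\Delta/\pi}\,\|x\|.\tag{1}$$

For a Hermitian $\Xi\in\mathbb C^{2n\times 2n}$ and a stacked pair of signals $p$, put $q_a(p)=2\int_0^a\hat p^*\Xi\hat p\,d\omega$. Factoring the difference of squares gives
$$|q_a(r)-q_a(p)|\le\bar\sigma(\Xi)\,\|r-p\|_{[0,a]}\,\|r+p\|.\tag{2}$$

### 2.2 Nonlinear Systems

Let $\mathcal N_n$ be the set of causal maps $P:\mathcal L_{2e}\to\mathcal L_{2e}$ with $P0=0$. Such a map is *stable* if $\|\Gamma_TPu\|\le c\|\Gamma_Tu\|$ for some $c$ and all $u,T$. The least such $c$ is $\|P\|$. The *instantaneous gain* is
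$$\gamma(P)=\sup_{T\ge0}\ \lim_{\Delta\downarrow0}\ \sup_{u,v}\frac{\|\Gamma_{T+\Delta}(Pu-Pv)\|}{\|\Gamma_{T+\Delta}(u-v)\|},$$
where $u,v\in\mathcal L_2$ agree on $[0,T]$ but not on $[0,T+\Delta]$.

The positive feedback loop $P\,\#\,(\tau C)$ is described by
$$F_\tau(u,y):=(u-\tau Cy,\ y-Pu)=(d_1,d_2).\tag{3}$$
It is *well-posed* if $F_\tau$ has a causal inverse on $\mathcal L_{2e}\times\mathcal L_{2e}$, and *stable* if that inverse is stable. In particular, taking $y=Pu$ shows that stability of $P\,\#\,I$ requires a constant $c$ with
$$\|u\|\le c\,\|u-Pu\|\quad\text{for all }u\in\mathcal L_2.\tag{4}$$

## 3 Nonlinear Negative Imaginariness

For $0<a<b$, define
$$W(u,y)=2\operatorname{Re}\int_a^b\hat u^*\,j\omega\,\hat y\,d\omega .$$
This form is real bilinear and satisfies
$$W(u,y)=-W(y,u),\qquad |W(u,y)|\le b\|u\|\|y\|.\tag{5}$$
The next two definitions are those of ZCK.

**Definition 1.** A stable $P\in\mathcal N_n$ is *NI* if there are $b^*\ge a^*>0$ such that $W(u,Pu)\ge0$ for all $a\le a^*$, $b\ge b^*$ and $u\in\mathcal L_2$. It is *SNI* if the lower bound $0$ can be replaced by $\mu\|u\|_{[a,b]}^2$ with $\mu=\mu(a,b)>0$.

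**Definition 2.** We write $P\in\mathcal B(\Xi,\epsilon)$ and $C\in\mathcal B_C(\Xi,0)$ if, respectively,
$$\begin{bmatrix}\overline{Pu}\\ \bar u\end{bmatrix}^T\Xi\begin{bmatrix}\overline{Pu}\\ \bar u\end{bmatrix}\le-\epsilon|\bar u|^2,\qquad \begin{bmatrix}\bar y\\ \overline{Cy}\end{bmatrix}^T\Xi\begin{bmatrix}\bar y\\ \overline{Cy}\end{bmatrix}\ge0$$
whenever the input and its output both lie in $\mathcal L_1\cap\mathcal L_2$.

**Claim (ZCK, Theorem 1).** *Let $P,C\in\mathcal N_n$ be locally Lipschitz, with $\gamma(P)<\alpha$ and $\gamma(C)<1/\alpha$ for some $\alpha>0$. Suppose that $P$ is SNI and $C$ is NI. Suppose also that, for some Hermitian $\Xi$ and $\epsilon>0$, $P\in\mathcal B(\Xi,\epsilon)$ and $\tau C\in\mathcal B_C(\Xi,0)$ for all $\tau\in[0,1]$. Then $P\,\#\,C$ is well-posed and stable.*

### 3.1 The LTI Case

A scalar $\hat G\in\mathcal H_\infty$ that is real on the positive real axis defines a linear time-invariant (LTI) operator $G\in\mathcal N_1$. It is stable and globally Lipschitz, whether or not $\hat G$ is rational. We need three facts.

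**(a)** Since $W(u,Gu)=-2\int_a^b\omega\operatorname{Im}\hat G(j\omega)\,|\hat u|^2d\omega$, the system is NI if $\operatorname{Im}\hat G(j\omega)\le0$ for $\omega>0$. It is SNI, with $\mu=\kappa a^2/(1+a^2)$, if $-\operatorname{Im}\hat G(j\omega)\ge\kappa\omega/(1+\omega^2)$ there for some $\kappa>0$.

**(b)** For each $\sigma>0$, we have $\gamma(G)\le m:=\sup_{\operatorname{Re}s\ge\sigma}|\hat G(s)|$. Indeed, for $v$ supported in $[T,T+\Delta]$,
$$\|\Gamma_{T+\Delta}Gv\|\le e^{\sigma(T+\Delta)}\|e^{-\sigma t}Gv\|\le e^{\sigma(T+\Delta)}m\|e^{-\sigma t}v\|\le e^{\sigma\Delta}m\|v\|.$$

**(c)** Let $u_N$ equal a fixed constant on $[0,1]$, $\cos\omega_0t$ on $(1,N]$, and zero afterwards. If $\hat G(j\omega)$ is continuous at $\omega_0>0$, then
$$\|u_N-Gu_N\|/\|u_N\|\to|1-\hat G(j\omega_0)|\quad\text{as }N\to\infty,$$
because the probability density $|\hat u_N|^2/\|u_N\|^2$ concentrates at $\pm\omega_0$.

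### 3.2 Counterexamples

**Theorem 1.** *Let $n=1$, $C=I$, $\alpha=1/2$, $\Xi=\operatorname{diag}(1,-1)$ and $\epsilon=1/4$. Using principal square roots, put*
$$\hat P_1(s)=\frac1{1+\sqrt{1+s\tanh(1/s)}}+\frac1{s+1},\qquad \hat P_2(s)=\frac1{1+\sqrt{1+s\tanh s}}+\frac1{4(s+1)}.$$
*Both pairs $(P_i,C)$ satisfy every hypothesis of the Claim, and neither loop is stable.*

**Proof.** The identity is Lipschitz and NI, has $\gamma(I)=1<1/\alpha$, and satisfies $\tau I\in\mathcal B_C(\Xi,0)$ because $1-\tau^2\ge0$. Write $Y_1=\tanh(1/s)$, $Y_2=\tanh s$, $z_i=1+sY_i$ and $R_i=1/(1+\sqrt{z_i})$.

*Open-loop stability.* If $\operatorname{Re}s>0$, then $\operatorname{Re}Y_i>0$, so $sY_i\notin(-\infty,0]$. Thus $\sqrt{z_i}$ is holomorphic with positive real part, and $|R_i|\le1$. Hence $\hat P_i\in\mathcal H_\infty$, and it is real for $s>0$.

*Strict negative imaginariness.* Away from their poles,
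$$z_1(j\omega)=1+\omega\tan(1/\omega),\qquad z_2(j\omega)=1-\omega\tan\omega$$
are real. For $s$ in the first quadrant, $\arg(sY_i)\in(-\pi/2,\pi)$. So negative boundary values of $z_i$ are approached from above. For $\omega>0$, therefore,
$$R_i(j\omega)=\begin{cases}1/(1+\sqrt{z_i})&\text{if }z_i\ge0,\\ 1/(1+j\sqrt{|z_i|})&\text{if }z_i<0,\\ 0&\text{at a pole of }z_i.\end{cases}$$
This function is continuous on $(0,\infty)$ and has nonpositive imaginary part. By (a), $P_i$ is SNI.

Note that $z_i(j\omega)$ vanishes between any two consecutive poles. These zeros and poles accumulate at $0$ for $i=1$ and at $\infty$ for $i=2$.

*Instantaneous gains.* As $\operatorname{Re}s\to\infty$, we have $\hat P_1\to\sqrt2-1$ and $\hat P_2\to0$, uniformly in $\operatorname{Im}s$. By (b), $\gamma(P_i)<1/2$.

*Time integrals.* Let $u$ and $y=P_iu$ lie in $\mathcal L_1\cap\mathcal L_2$. Their transforms are continuous, so $\hat y=\hat P_i\hat u$ at every $\omega>0$.

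For $i=1$, let $\omega\to0$ along the zeros of $z_1$, and then along its poles. This gives $\bar y=2\bar u$ and $\bar y=\bar u$, so $\bar u=\bar y=0$. For $i=2$, letting $\omega\to0$ gives $\bar y=\frac34\bar u$. In both cases $\bar y^2-\bar u^2\le-\bar u^2/4$, so $P_i\in\mathcal B(\Xi,\epsilon)$.

*Closed-loop instability.* On the positive real axis, $\hat P_1$ tends to $3/2$ at zero and to $\sqrt2-1$ at infinity. So $\hat P_1(\sigma)=1$ for some $\sigma>0$. An $\mathcal L_2$ response to $d_1=e^{-t}$, $d_2=0$ would have a Laplace transform $U$ with $(1-\hat P_1(s))U(s)=1/(s+1)$. This is impossible at $s=\sigma$.

At the zeros $\omega_k\to\infty$ of $z_2(j\omega)$, we have $|1-\hat P_2(j\omega_k)|=1/(4|1+j\omega_k|)\to0$. By (c), inequality (4) fails for $P_2$. ∎

**Remark 1.** The faulty steps in ZCK are the passages to their band inequalities (13) and (14). The first fails for $P_1$, about whose low-frequency behaviour time integrals say nothing. The second fails for $P_2$. That system is analytic at zero with DC gain $3/4$ and has zero instantaneous gain, yet its frequency response approaches $1$ along a sequence tending to infinity.

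## 4 Main Result

Fix $\alpha,\beta>0$ with $\alpha\beta<1$. The following assumption takes the place of the two faulty steps.

**Assumption 1.** There are a Hermitian $\Xi$ and $\epsilon>0$ with this property. For each $\delta>0$ there are $a_\delta,b_\delta>0$ such that, for all $0<a\le a_\delta$, $b\ge b_\delta$, $u,y\in\mathcal L_2$ and $\tau\in[0,1]$,
$$q_a(Pu,u)\le-\epsilon\|u\|_{[0,a]}^2+\delta\|u\|^2,\qquad q_a(y,\tau Cy)\ge-\delta\|y\|^2,\tag{L}$$
$$\|Pu\|_{[b,\infty)}\le\alpha\|u\|_{[b,\infty)}+\delta\|u\|,\qquad \|Cy\|_{[b,\infty)}\le\beta\|y\|_{[b,\infty)}+\delta\|y\|.\tag{H}$$

ZCK's inequalities (13) and (14) are conditions of this form with $\delta=0$. Assumption 1 therefore holds whenever those two steps of their proof are valid.

**Theorem 2.** *Let $P\in\mathcal N_n$ be SNI and $C\in\mathcal N_n$ be NI, with $\gamma(P)<\alpha$, $\gamma(C)<\beta$ and $\alpha\beta<1$. If Assumption 1 holds, then $P\,\#\,C$ is well-posed and stable.*

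**Remark 2.** Neither (L) nor (H) can be omitted, even if all hypotheses of the Claim are kept. Take the data of Theorem 1 and $\beta=3/2$. The pair $(P_1,I)$ satisfies (H), since $\hat P_1(j\omega)\to\sqrt2-1$ as $\omega\to\infty$. The pair $(P_2,I)$ satisfies (L), since $\hat P_2(j\omega)\to3/4$ as $\omega\to0$.

### 4.1 Proof of the Main Result

Assume the hypotheses of Theorem 2, and put $K=1+\max\{\|P\|,\|C\|\}$. The idea is that a nearly unforced loop has little energy in each of the three bands.

**Lemma 1.** *There is $c>0$ such that $\|x\|\le c\|F_\tau x\|$ for all $x\in\mathcal L_2\times\mathcal L_2$ and $\tau\in[0,1]$.*

**Proof.** Write $x=(u,y)$, $F_\tau x=(d_1,d_2)$ and $X=\|x\|$. It suffices to find $\eta>0$, independent of $x$ and $\tau$, for which $\|F_\tau x\|\le\eta X$ forces $X=0$. Suppose this inequality holds.

*Middle band.* By Definition 1, (3) and (5),
$$\mu\|u\|_{[a,b]}^2\le W(u,Pu)+W(y,\tau Cy)=-W(u,d_2)-W(y,d_1)\le b\eta X^2 .$$

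*Low band.* The pairs $r=(y,\tau Cy)$ and $p=(Pu,u)$ satisfy $r-p=(d_2,-d_1)$ and $\|r+p\|\le KX$. By (L) and (2),
$$\epsilon\|u\|_{[0,a]}^2\le q_a(r)-q_a(p)+\delta X^2\le\big(\bar\sigma(\Xi)K\eta+\delta\big)X^2 .$$

*High band.* By (3) and (H),
$$\|u\|_{[b,\infty)}\le\beta\|y\|_{[b,\infty)}+(\delta+\eta)X\le\alpha\beta\|u\|_{[b,\infty)}+(1+\beta)(\delta+\eta)X .$$

Choose $\delta$ so that $\sqrt{\delta/\epsilon}$ and $(1+\beta)\delta/(1-\alpha\beta)$ are both less than $1/(4K)$. Next fix $a<b$ admissible in Assumption 1 and in Definition 1 for both systems. This fixes $\mu$. Finally, take $\eta\le1/4$ so small that the three estimates bound each band norm of $u$ by $X/(4K)$. Then $\|u\|\le X/(2K)$, and
$$X\le\|u\|+\|Pu\|+\|d_2\|\le K\|u\|+\eta X\le\tfrac34X .$$
Hence $X=0$. ∎

The next lemma replaces the well-posedness theorem that ZCK cite.

**Lemma 2.** *The loop $P\,\#\,(\tau C)$ is well-posed for every $\tau\in[0,1]$.*

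**Proof.** Fix $d=(d_1,d_2)$. Equation (3) amounts to $u=d_1+\tau C(d_2+Pu)$ with $y=d_2+Pu$. Given an $\mathcal L_2$ solution on $[0,T]$, where $T\ge0$, consider its extensions to $[0,T+\Delta]$. For all small $\Delta$, the definition of $\gamma$ makes the right-hand side a contraction on them, with constant $\alpha\beta$. So solutions extend locally and uniquely. They form a unique maximal solution on some $[0,T^*)$, and uniqueness makes it depend causally on $d$.

Suppose $T^*<\infty$. Choose $\delta$, then $b\ge b_\delta$, then $\Delta<T^*$, so that $\rho=\delta+K\sqrt{b\Delta/\pi}$ satisfies $(\alpha+\rho)(\beta+\rho)<1$. For $T^*-\Delta<T<T^*$, apply (1) on $J=[T^*-\Delta,T]$ to $P\Gamma_Tu$ and $C\Gamma_Ty$. With (H), this gives
$$\|\Gamma_Ty\|\le m+(\alpha+\rho)\|\Gamma_Tu\|,\qquad\|\Gamma_Tu\|\le m+(\beta+\rho)\|\Gamma_Ty\|,$$
where $m=\|\Gamma_{T^*-\Delta}(u,y)\|+\|\Gamma_{T^*}d\|$ is independent of $T$. The solution is therefore square integrable on $[0,T^*]$. It then extends beyond $T^*$, a contradiction. ∎

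**Proof of Theorem 2.** Lemma 2 gives well-posedness. Let $S$ be the set of $\tau\in[0,1]$ for which $F_\tau^{-1}$ maps $\mathcal L_2$ pairs to $\mathcal L_2$ pairs. Since $P$ is stable, $0\in S$. For $\sigma\in S$, Lemma 1 and causality of $F_\sigma^{-1}$ give
$$\|\Gamma_Tx\|\le c\|\Gamma_TF_\sigma x\|\quad\text{for all }x\in\mathcal L_{2e}\times\mathcal L_{2e},\ T\ge0.\tag{6}$$
If $\tau\in[0,1]$ and $|\tau-\sigma|\le1/(2cK)$, it follows that
$$\|\Gamma_Tx\|\le c\|\Gamma_TF_\tau x\|+\tfrac12\|\Gamma_Tx\|,$$
so $\tau\in S$. Finitely many such steps give $1\in S$. Then (6) with $\sigma=1$ is closed-loop stability. ∎

**Remark 3.** The closest earlier result is ZCK's Proposition 3. It assumes well-posedness for all $\tau$, and inequalities of type (L) with $\delta=0$ on both end bands, with bounded Hermitian weights that may depend on frequency. Inequality (2) holds for such weights on either band. Using the low-band estimate twice therefore proves that proposition too, without an IQC theorem.

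### 4.2 A Useful Corollary

Assumption 1 follows from ZCK's hypotheses if each system separately has the following property.

**Definition 3.** A stable $G\in\mathcal N_n$ is *regular* if there are real matrices $G_0,G_\infty$ such that:

1. $\|Gu-G_0u\|_{[0,a]}/\|u\|\to0$ as $a\to0$, and $\|Gu-G_\infty u\|_{[b,\infty)}/\|u\|\to0$ as $b\to\infty$, both uniformly over nonzero $u\in\mathcal L_2$;
2. $Gu\in\mathcal L_1$ and $\overline{Gu}=G_0\bar u$ for all $u\in\mathcal L_1\cap\mathcal L_2$.

Every LTI system $Gu=Du+g*u$ with $g\in\mathcal L_1$ is regular, since its frequency response is continuous and tends to $D$. This includes all stable rational systems.

**Corollary 1.** *The Claim holds when $P$ and $C$ are regular. Local Lipschitz continuity need not be assumed.*

**Proof.** Replace $\Xi$ by its entrywise real part, which does not affect Definition 2. Property 2 gives the real symmetric inequalities
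$$\begin{bmatrix}P_0\\ I\end{bmatrix}^T\Xi\begin{bmatrix}P_0\\ I\end{bmatrix}\le-\epsilon I,\qquad\begin{bmatrix}I\\ \tau C_0\end{bmatrix}^T\Xi\begin{bmatrix}I\\ \tau C_0\end{bmatrix}\ge0 .$$
So the static systems $P_0,C_0$ satisfy (L) with $\delta=0$. By (2) and property 1, $P$ and $C$ satisfy (L).

For a regular $G$, take $u=v\mathbf 1_{[0,\Delta]}$ with $|v|=1$ and $|G_\infty v|=\bar\sigma(G_\infty)$. Given $\delta$, take $b$ large and apply (1) to $Gu-G_\infty u$:
$$\bar\sigma(G_\infty)\le\frac{\|\Gamma_\Delta Gu\|}{\|u\|}+\delta+\sqrt{b\Delta/\pi}\,\big(\|G\|+\bar\sigma(G_\infty)\big).$$
Letting $\Delta\to0$ and then $\delta\to0$ gives $\bar\sigma(G_\infty)\le\gamma(G)$. Property 1 now yields (H) for any $\beta$ with $\gamma(C)<\beta<1/\alpha$. Apply Theorem 2. ∎

## 5 Nonlinear Examples

Both examples are scalar, use $\Xi=\operatorname{diag}(1,-1)$ and $\epsilon=1/4$, and have the form
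$$Pu=Gu+g_{\theta(u)}*u .$$
Here $G$ is stable and rational, and $\theta(u)$ depends only on $\Gamma_1u$. The kernels $g_\theta$ vanish on $[0,1]$ and are bounded in $\mathcal L_1$.

Such a $P$ is causal and has finite gain on both $\mathcal L_1$ and $\mathcal L_2$. Also $\gamma(P)=\gamma(G)$: if two inputs agree up to $T$, their convolution terms agree up to $T+\Delta$, for some $\Delta>0$ depending only on $T$. On each input, $P$ acts as an LTI system with transfer function $\hat P_\theta$. Hence (a) applies whenever its bound is uniform in $\theta$.

### 5.1 A Stable Loop

Let $\hat G=1/(2(s+1))$ and $\theta(u)=\sin\int_0^1u\,dt$. Let $g_\theta$ have transfer function $\theta se^{-s}/(4(s+1)^2)$, whose modulus at $s=j\omega$, $\omega>0$, is at most $\omega/(4(1+\omega^2))$. Then $P$ is SNI and regular, with $P_0=1/2$, $P_\infty=0$ and $\gamma(P)=0$.

The system $\hat C=1/(s^2+2\zeta s+1)$ is NI with DC gain $1$ and $\gamma(C)=0$. By Corollary 1, $P\,\#\,C$ is stable for every $\zeta>0$.

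### 5.2 An Unstable Loop That Preserves Integrability

One might try to repair the Claim by requiring integrable inputs to have integrable outputs. This does not suffice when "locally Lipschitz" means Lipschitz on bounded subsets of $\mathcal L_2$.

Let $h$ be the impulse response of the stable transfer function
$$H(s)=\frac{s^2+s+2}{Q(s)},\qquad Q(s)=s^3+2s^2+2s+3 .$$
Direct calculation gives $H(0)=2/3$, $H(j)=1$ and
$$\operatorname{Im}H(j\omega)=-\omega(1-\omega^2)^2/|Q(j\omega)|^2 .$$
For $0<\theta\le1$, take $g_\theta(t)=\theta h(\theta t)\mathbf 1_{t>1}$ and $\hat G=-s/(2(s+1))$. Then
$$\hat P_\theta(s)=\hat G(s)+H(s/\theta)-E_\theta(s),\qquad E_\theta(s)=\theta\int_0^1h(\theta t)e^{-st}dt .$$
Since $h$ and $h'$ are bounded, there is $M\ge1$ such that, for $\omega\ge0$,
$$|E_\theta(j\omega)|\le M\theta,\qquad|\operatorname{Im}E_\theta(j\omega)|\le M\theta\,\frac{\omega}{1+\omega^2}.$$
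For the second bound, use $|\sin\omega t|\le\omega$ when $\omega\le1$, and integrate by parts otherwise.

Put $\theta_0=1/(12M)$ and $\theta(u)=\theta_0/(1+\|\Gamma_1u\|)$. The Claim's hypotheses then hold with $C=I$ and $\alpha=3/4$:

- $P$ is SNI, by (a) with $\kappa=5/12$.
- $P\in\mathcal B(\Xi,\epsilon)$, since $\hat P_\theta(0)\in[7/12,3/4]$.
- $\gamma(P)\le1/2$, by (b).
- $P$ is Lipschitz on bounded sets, since differentiating in $\log\theta$ gives $\|g_{\theta(u)}-g_{\theta(v)}\|_{\mathcal L_1}\le\|h+th'\|_{\mathcal L_1}\|u-v\|$.

Fix $\theta\in(0,\theta_0]$. Use the inputs in (c) with $\omega_0=\theta$ and initial constant $\theta_0/\theta-1$, so that $\theta(u_N)=\theta$. Then
$$\lim_{N\to\infty}\frac{\|u_N-Pu_N\|}{\|u_N\|}=|1-\hat P_\theta(j\theta)|\le(\tfrac12+M)\theta .$$
Since $\theta$ can be arbitrarily small, (4) fails and the loop is not stable.

## 6 Conclusions and Future Directions

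ZCK's conditions on time integrals and instantaneous gains do not guarantee stability of an SNI–NI loop. With uniform bounds near zero and infinite frequency, stability follows from three short estimates and a continuation argument, and for regular systems their original conditions supply these bounds. It would be useful to find state-space tests for Assumption 1 that do not require linear limiting behaviour.
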